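# How Exact Can Distributional Counterfactual Inference Be? The Minimax Coverage Error under Linear Conditional Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masini (2022) recovers the counterfactual distribution of a treated unit from a linear conditional quantile model. He bounds the coverage error by the estimation error, which is at best of order $T_0^{-1/2}$ with $T_0$ pre-intervention periods. We study how small the coverage error of any procedure can be, for one post-intervention period and bounded controls.

Suppose the outcomes are independent, the $n$-dimensional regressor takes $n$ values about $m$ times each, and it takes a new value after the intervention. Consider procedures that disagree with the oracle interval with probability at most $\rho$, where $m^{-1/2+\eta}\le\rho\le c$. Under Masini's smoothness condition, their smallest worst-case coverage error is of exact order $\rho^{-1}(m\log m)^{-2}$. Here $n$ may grow polynomially in $m$, provided two of the weights defining the new value stay fixed. For arbitrary nonsingular designs of fixed dimension under geometric $\beta$-mixing, the minimax error is $\rho^{-1}T_0^{-2}$ up to an arbitrarily small power of $T_0$.

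In these settings the known bound can therefore be raised to almost its fourth power, and no further. In the first setting, every test with exactly constant size has power equal to its size at the Gaussian models in the interior of the class. The obstruction is a small oscillation in two quantile functions whose relative phase the data cannot reveal.

## 1. Introduction

When a policy is applied to a single unit, inference about its effect is a prediction problem. One predicts the untreated outcome from the controls and compares the prediction with what was observed. Masini (2022) does this for the whole distribution. He assumes that the conditional quantile function (CQF) of the untreated outcome is linear in the controls and stable over time, and he lets the law of the controls change freely. His intervals and tests would be exact if the CQF were known. Since it is estimated, his Theorems 1 and 2 bound the coverage error and the size distortion by the estimation error. These bounds are never smaller than $T_0^{-1/2}$.

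Coverage is an average over the sample, so it can be far more accurate than the estimate itself. With exchangeable data, conformal prediction makes it exact. One may therefore hope that a correctly specified CQF can replace exchangeability. This paper shows that it cannot, and measures by how much it falls short.

We have three results, all for one post-intervention period and bounded controls. Let the conditional density have $r-1$ bounded derivatives, so that Masini's condition is $r=2$. Let $\rho$ bound the probability that a procedure disagrees with the oracle that knows the CQF. We take $\rho$ small, but polynomially larger than the parametric rate.

1. In a saturated design with independent outcomes and about $m$ observations per design point, the minimax coverage error at a new point is of exact order $\rho^{-1}(m\log m)^{-r}$.
2. For arbitrary nonsingular designs of fixed dimension, with geometric mixing and no stationarity, it lies between $\rho^{-1}(T_0\log T_0)^{-r}$ and $\rho^{-1}T_0^{-r+\eta}$, up to constants, for every $\eta>0$.
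3. In the setting of the first result, at every sample size, an exactly similar test has no power at the interior Gaussian models, however large the treatment effect.

For $r=2$ and fixed dimension, the best coverage error is thus about $T_0^{-3/2}$ for nearly root-$T_0$ accurate procedures. It is about $T_0^{-2}$ for procedures that are merely consistent.

The paper relates to three lines of work. The first concerns exact prediction, which goes back to Wilks (1941). Chernozhukov, Wüthrich and Zhu (2021) apply conformal methods to counterfactuals, with exactness under exchangeability. Tibshirani et al. (2019) and Gibbs, Cherian and Candès (2025a) allow covariate shifts described by a likelihood ratio. Their guarantees do not extend to a point outside the pre-intervention support. Isaev et al. (2026) give minimax bounds for realized coverage under a known shift, a loss in which errors cannot average out.

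The second line concerns the coverage of estimated quantiles. Zhou and Portnoy (1996) construct prediction intervals from regression quantiles. Bai et al. (2021) find a coverage bias of order $n/T_0$ for i.i.d. data, and Gibbs, Cherian and Candès (2025b) correct it. Beran (1990) reduces coverage error by calibration in smooth models. We know of no earlier lower bound on unconditional predictive coverage that applies to all procedures in a fixed-dimensional linear quantile model, and of no upper bound there near $T_0^{-2}$.

The third line supplies tools. The resolution $(m\log m)^{-1/2}$, and the use of Poisson sampling to reach it, belong to the polynomial method for functional estimation (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016). Related limits on estimating averaged quantile functions appear in Peng et al. (2026) and, with a logarithmic gain of the same kind, in arXiv:2612.35086. Bias reduction by Taylor expansion with independent copies is due to Nemirovski (2000); see also Koltchinskii and Li (2023). The new elements here are the relative-phase obstruction and the proof that only the *square* of the unresolved part of the CQF needs to affect coverage.

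Section 2 gives the set-up and explains the mechanism. Section 3 states the results, Section 4 gives examples and Section 5 concludes. The proofs are in the Supplemental Material.

## 2. Set-up, Criteria and Main Assumption

### 2.1 Set-up

Let $T=T_0+1$. For $1\le t\le T$, let $Y_t$ be the untreated outcome of the unit of interest. Let $X_t\in\mathbb R^n$ consist of the constant 1 and the outcomes of the controls. As in Masini (2022), the controls are unaffected by the intervention and its date is exogenous. The data available for predicting $Y_T$ are

$$\mathcal D=(X_1,Y_1,\dots,X_{T_0},Y_{T_0},X_T).$$

Fix a compact interval $\mathcal T\subset(0,1)$ and an integer $r\ge2$.

**Assumption A.1 (Linear CQF).** The law of $Y_t$ given $X_t=x$ does not depend on $t$. Write $F(\cdot|x)$, $f(\cdot|x)$ and $Q(\cdot|x)$ for its distribution function, density and quantile function. There is a function $\theta:\mathcal T\to\mathbb R^n$ such that, for every $x$ in the support of some $X_t$:

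(a) $f(\cdot|x)$ is $C^{r-1}$, and it and its first $r-1$ derivatives are bounded in absolute value by $\bar f$;

(b) $Q(\tau|x)=x'\theta(\tau)$ and $f(Q(\tau|x)|x)\ge\underline f>0$ for all $\tau\in\mathcal T$.

### 2.2 Procedures and criteria

A *procedure* is a measurable function $\phi(\mathcal D,y)\in[0,1]$. It gives the probability that a possibly randomized prediction set contains $y$. Subtracting the set from the observed treated outcome gives a confidence set for the treatment effect. Rejecting when that outcome falls outside the set gives a test of no effect.

Fix $A=[0,\tau]$ or $A=[\tau',\tau]$, where $\tau'<\tau$ are interior points of $\mathcal T$. The oracle set is $\{y:F(y|X_T)\in A\}$, and its coverage is the length $|A|$. For a class $\mathcal P$ of laws, define the *coverage error* and the *disagreement*

$$
\varepsilon(\phi)=\sup_{P\in\mathcal P}\big|E_P\phi(\mathcal D,Y_T)-|A|\big|,\qquad
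d(\phi)=\sup_{P\in\mathcal P}E_P\big|\phi(\mathcal D,Y_T)-\mathbf 1\{F(Y_T|X_T)\in A\}\big|.
$$

Gui, Barber and Ma (2026) use oracle disagreement in the same way for online prediction. Some restriction of this kind is needed, because reporting $\mathbb R$ with probability $|A|$ and $\emptyset$ otherwise has exact coverage. Our object is

$$\varepsilon^*(\rho)=\inf\{\varepsilon(\phi):d(\phi)\le\rho\}.$$

For $A=[0,\tau]$ and $\phi=\mathbf 1\{y\le\widehat Q(\tau|X_T)\}$, the coverage error is the quantity bounded in the last display of Masini's Theorem 1. With one post-intervention period, the oracle version of each of his $\mathcal L_p$ tests corresponds to $A=[\alpha/2,1-\alpha/2]$.

### 2.3 Overview of the main results

Suppose the counterfactual quantile function is $w_1Q_1+w_2Q_2$, and we have $m$ draws from each of $Q_1$ and $Q_2$. Add to each function an oscillation of frequency $\lambda$ and amplitude $\lambda^{-r}$, the largest that A.1 permits.

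The two oscillations reinforce or cancel according to their relative phase on the *rank* scale. Each sample may show where its own oscillation sits on the outcome scale. But converting outcomes to ranks involves an error of order $m^{-1/2}$. Once $\lambda$ is a large multiple of $\sqrt{m\log m}$, the relative phase is hidden up to a high power of $1/m$.

Reinforcement acts like extra noise of variance $\lambda^{-2r}$ in the counterfactual outcome. Confine the oscillations to a window of width comparable to $\rho$ around an endpoint of the oracle set. The gradient of this variance then moves probability $\lambda^{-2r}/\rho$ across the endpoint, and the procedure cannot correct for it. The upper bounds show that nothing worse happens.

## 3. Assumptions and Results

### 3.1 Technical assumptions

**Assumption A.2 (Bounds).** For all $t$, $\|X_t\|_\infty\le B$ and $E(Y_t^4|X_t)\le B^4$. The smallest eigenvalue of $\Sigma=T_0^{-1}\sum_{t\le T_0}EX_tX_t'$ is at least $\varphi^2>0$.

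**Assumption A.3 (Saturated design).** The $X_t$ are nonrandom and the $Y_t$ are independent. The vectors $X_1,\dots,X_{T_0}$ take $n$ values $z_1,\dots,z_n$, each between $m$ and $2m$ times.

**Assumption A.4 (General design).** The dimension $n\ge2$ is fixed. The $\beta$-mixing coefficients of $(X_t,Y_t)_{t\le T}$ satisfy $\beta_k\le c_1e^{-c_2k}$ for $k\ge1$, with fixed $c_1,c_2>0$.

Assumptions A.3 and A.4 are alternatives. Under A.2 and A.3 the $z_i$ form a basis, so

$$X_T=\sum_iw_iz_i,\qquad\sum_iw_i=1,\qquad\|w\|_2^2=X_T'\Big(\sum_iz_iz_i'\Big)^{-1}X_T\le\frac{2B^2}{\varphi^2}.\tag{1}$$

Call $X_T$ *new* if it is not one of the $z_i$. In that case we label the design points so that $w_1\notin\{0,1\}$ and $w_2\neq0$.

An *interior Gaussian model* is a model $Y_t=X_t'\theta_0+\sigma\epsilon_t$, with i.i.d. standard normal errors, in which the bounds on the density and the fourth moment hold strictly. We assume that $\varphi<1$, and that $\bar f$, $\underline f$ and $B$ make $(\theta_0,\sigma)=(0,1)$ such a model.

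Throughout, $\eta\in(0,1/2)$ is arbitrary and fixed. Positive constants $c,C$, and the meaning of "large", may depend on $\eta$, $r$, $A$, $\mathcal T$ and the constants in the assumptions.

### 3.2 Main results

**Theorem 1.** Fix a design satisfying A.2 and A.3, and let $\mathcal P$ consist of all laws with this design that satisfy A.1–A.3. Let $m$ be large and $m^{-1/2+\eta}\le\rho\le c$.

(a) If $X_T$ is new, then
$$\varepsilon^*(\rho)\ge\frac{c}{\rho\,(m\log m)^r}.$$
Here the constants also depend on $(w_1,w_2)$, but not on $n$ or the other weights.

(b) If $n\le m^{1/\eta}$, then
$$\varepsilon^*(\rho)\le\frac{C}{\rho\,(m\log m)^r}.$$

If $X_T=z_i$, randomized order statistics from group $i$ have exact coverage and disagreement $O(m^{-1/2})$. Saturated designs therefore show a dichotomy. At a previously observed point the minimax error is zero. At any other point, including points in the convex hull of the design, it has the order given in Theorem 1.

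The laws used for (a) have linear conditional quantiles on all of $(0,1)$, infinitely differentiable densities and Gaussian tails. The bound is therefore not caused by misspecification outside $\mathcal T$, heavy tails or serial dependence.

The next result removes the need for replication and independence, at the cost of an arbitrarily small power of $T_0$.

**Theorem 2.** Let $\mathcal P$ consist of all laws satisfying A.1, A.2 and A.4. For large $T_0$ and $T_0^{-1/2+\eta}\le\rho\le c$,

$$\frac{c}{\rho\,(T_0\log T_0)^r}\le\varepsilon^*(\rho)\le\frac{C\,T_0^{\eta}}{\rho\,T_0^{r}}.$$

No relation between the law of $X_T$ and the laws of the earlier controls is required.

#### 3.2.1 Hypothesis testing

Applied to the test $1-\phi$, Theorems 1 and 2 give the smallest size distortion compatible with a given agreement with the oracle test. One might try to obtain exact size by abandoning the oracle test altogether. This also fails.

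**Theorem 3.** Let $\mathcal P$ be as in Theorem 1, with $X_T$ new and any $m\ge1$. Suppose that $E_P\phi(\mathcal D,Y_T)=1-\alpha$ for all $P\in\mathcal P$. Then, under every interior Gaussian model,

$$E\phi(\mathcal D,y)=1-\alpha\quad\text{for almost every }y\in\mathbb R.$$

Hence the test rejects with probability exactly $\alpha$ whenever the treated outcome has a density and is independent of $\mathcal D$.

Masini calls his statistic quasi-pivotal. Theorem 3 shows that it cannot be replaced by an exactly pivotal statistic with power at these models. Conservative tests are not excluded. By Theorem 1(a), however, a level-$\alpha$ test with disagreement at most $\rho$ must be conservative by at least $c\rho^{-1}(m\log m)^{-r}$ somewhere in the class.

## 4. Illustration

**One control.** Let the control alternate between $1$ and $-1$ before the intervention and equal $1/2$ afterwards. Then $w=(3/4,1/4)$ and $m=\lfloor T_0/2\rfloor$. Theorems 1 and 3 already apply to this two-unit panel.

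**Many controls.** Let $z_1,\dots,z_{s_0}$ be the rows of a Hadamard matrix whose first column is all ones. Observe each $m=T_0/s_0$ times, and let $X_T=(3z_1+z_2)/4$. For $r=2$ and $s_0\le T_0^{1-\eta}$, Theorem 1 gives, in its range of $\rho$,

$$\varepsilon^*(\rho)\asymp\frac1\rho\Big(\frac{s_0}{T_0\log T_0}\Big)^2.$$

Now append any number of irrelevant controls consisting of independent random signs. They only supply randomization, so the lower bound persists, even when $n>T_0$. The laws that prove it have $\Sigma=I$ and satisfy Masini's Assumptions A.2–A.7 with sparsity $s_0$ and sub-Gaussian tails.

**Other counterfactual models.** Positive weights make the target a one-dimensional Wasserstein barycenter, as in distributional synthetic controls with known weights (Gunsilius, 2023). The weights $(-1,1,1)$ give quantile difference-in-differences (see Athey and Imbens, 2006). Under A.1–A.3, Theorems 1 and 3 apply to predicting one counterfactual outcome in either model.

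## 5. Conclusion

A stable linear CQF allows coverage that is far more accurate than estimation, but it does not give the exactness that exchangeability gives. Under Masini's smoothness condition and in fixed dimension, the best product of coverage error and oracle disagreement is $T_0^{-2}$, up to an arbitrarily small power of $T_0$, over the range of $\rho$ considered.

The procedures behind the upper bounds are randomized, use the constants of the class and split the sample many times. They establish sharpness and are not proposed for samples of practical size. We do not determine the logarithmic factor for general designs, the rate when $\rho$ is of exactly parametric order, or an upper bound in the sparse regime $n>T_0$.

---

# Supplemental Material

## Appendix A. Proofs

### A.1 Proof of the lower bounds and of Theorem 3

These results follow from one inequality, Lemma 1. We construct the family of laws and state the lemma, then deduce the theorems. The proof of the lemma comes last and uses an oscillatory integral bound, Lemma 2.

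**The family.** Fix an interior Gaussian model $(\theta_0,\sigma)$. Put $\bar Q_i=z_i'\theta_0+\sigma_i\Phi^{-1}$, where $\Phi$ is the standard normal distribution function and $\sigma_i=\sigma$ for $i\ge2$. Choose $\sigma_1$ so close to $\sigma$ that the bounds remain strict, and such that

$$\nu=\frac{w_1\sigma_1}{w_1\sigma_1+(1-w_1)\sigma}$$

is irrational. This is possible because $w_1\notin\{0,1\}$.

Fix a compact interval $\mathcal I\subset(0,1)$ and a function $\zeta\in C_c^\infty(0,1)$ equal to 1 on a neighbourhood of $\mathcal I$. For small $|u|$, let $S_u$ be the inverse of the distribution function $v\mapsto v+u\zeta(v)$ on $[0,1]$.

Let $\lambda$ be large, $\ell=\lambda^{-1+\eta}$ and $\ell\le W\le1$. Let $a$ be a smooth real function, supported in a subinterval of $\mathcal I$ of length at most $4W$, with $|a^{(k)}|\le C_kW^{-k}$ for all $k\ge0$. For $|u|\le\ell$ and $\omega\in[0,2\pi]^2$, define

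$$
\begin{aligned}
Q_1&=\big[\bar Q_1+\kappa\lambda^{-r}a(\cdot)\cos(\lambda\,\cdot+\omega_1)\big]\circ S_u,\\
Q_2&=\bar Q_2+\kappa\lambda^{-r}a(\cdot)\cos(\lambda\,\cdot+\omega_2),
\end{aligned}
$$

and $Q_i=\bar Q_i$ for $i\ge3$. Under $P_{u,\omega}$, outcomes at $z_i$ have quantile function $Q_i$, and $Y_T$ has quantile function $\sum_iw_iQ_i$.

Each of these functions differs from its Gaussian counterpart only on a fixed compact subset of $(0,1)$, and by $O(\kappa+\ell)$ in $C^r$. Thus $P_{u,\omega}\in\mathcal P$ for a small fixed $\kappa>0$ and all large $\lambda$.

Let $F_u$ and $f_u$ be the distribution function and density of $Y_T$ when the cosine terms are deleted. They are smooth in $(u,y)$, and they do not depend on $u$ for $y$ outside a fixed compact set. Implicit differentiation gives

$$\partial_uF_u(y)\big|_{u=0}=\nu\,\zeta(F_0(y)).\tag{S1}$$

Let $E_\omega$ denote the uniform average over $\omega$. Let $p(u)=\ell^{-1}p_0(u/\ell)$ for a fixed density $p_0\in C_c^\infty(-1,1)$. For a procedure $\phi$, put

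$$\pi(u,\omega,y)=E_{P_{u,\omega}}\phi(\mathcal D,y),\qquad V_u(y)=f_u(y)\,a(F_u(y)-u)\,a(F_u(y)).$$

**Lemma 1 (Key inequality).** Suppose that $E_P\phi(\mathcal D,Y_T)$ is within $\varepsilon$ of one constant for all $P\in\mathcal P$. If $\lambda$ is large and $\lambda^2\ge C_0m\log\lambda$, then

$$\Big|\int p(u)\int E_\omega\pi(u,\omega,y)\,V_u''(y)\,dy\,du\Big|\le C\big(\lambda^{2r}\varepsilon+\lambda^{-1}\big).\tag{S2}$$

The constants do not depend on $\phi$, $m$, $n$, $\lambda$ or $W$.

**Proof of Theorem 1(a).** Take $(\theta_0,\sigma)=(0,1)$ and let $d(\phi)\le\rho$. Set $\lambda=\sqrt{C_0m\log m}$ and $W=M\rho$, where $M\ge1$ is a constant chosen below. For large $m$ we have $\lambda\le m$ and $\ell\le\rho$, so Lemma 1 applies. Take $a(v)=a_0((v-\tau)/W)$, where $a_0\in C_c^\infty(-2,2)$ and $a_0(z)=e^z$ on $[-1,1]$.

Let $y_u=F_u^{-1}(\tau)$. For $|u|<\ell$ and small $W$,

$$\int_{-\infty}^{y_u}V_u''=V_u'(y_u)=e^{-u/W}\Big(\frac{2f_u(y_u)^2}{W}+f_u'(y_u)\Big)\ge\frac cW.$$

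On the support of $V_u$, the density of $Y_T$ under $P_{u,\omega}$ is bounded below. On the same set, the oracle indicator agrees with $\mathbf 1\{y\le y_u\}$ outside an interval of length $O(\lambda^{-r})=O(\rho)$. Since $Y_T$ is independent of $\mathcal D$, the bound $d(\phi)\le\rho$ gives

$$\int_{\operatorname{supp}V_u}\big|\pi(u,\omega,y)-\mathbf 1\{y\le y_u\}\big|\,dy\le C\rho.$$

As $|V_u''|\le CW^{-2}$, the left side of (S2) is at least $c/W-C\rho/W^2$. Choose $M$ so that this is at least $c/(2W)$. For large $\lambda$ the term $C\lambda^{-1}$ can be absorbed, and we obtain $\varepsilon(\phi)\ge c\lambda^{-2r}/\rho$. ∎

**Proof of the lower bound in Theorem 2.** Use the one-control design of Section 4 and append $n-2$ independent random signs. For large $T_0$ the resulting laws satisfy A.1, A.2 and A.4. Averaging a procedure over the signs leaves its coverage and disagreement under these laws unchanged, so Theorem 1(a) applies. ∎

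**Proof of Theorem 3.** Fix any real $a\in C_c^\infty(0,1)$ and take $W=1$ and $\varepsilon=0$. Let $\lambda\to\infty$ with $m$ fixed. The perturbations tend to zero in $C^1$, uniformly in $(u,\omega)$. Hence the law of $\mathcal D$ converges in total variation to the law determined by $(\bar Q_i)$.

Let $\pi_0(y)=E\phi(\mathcal D,y)$ under this limit. Then (S2) gives

$$\int\pi_0\,\big(f_0\,a(F_0)^2\big)''\,dy=0.$$

By polarization, the same holds with $a^2$ replaced by a product $a_1a_2$. Every function in $C_c^\infty(\mathbb R)$ has the form $f_0\,a_1(F_0)\,a_2(F_0)$. Thus $\pi_0''=0$ in the sense of distributions.

Being bounded, $\pi_0$ is constant almost everywhere. The constant is $\int\pi_0f_0=1-\alpha$. Finally, let $\sigma_1\to\sigma$ along a sequence with $\nu$ irrational, and use convergence in total variation again. ∎

**Proof of Lemma 1.**

*Step 1: dependence on $u$.* The outcomes at $z_1$ are a transformation, not depending on $u$, of at most $2m$ i.i.d. variables with density $1+u\zeta'$ on $[0,1]$. The law of the rest of $\mathcal D$ does not involve $u$. Hence $\pi$ is a polynomial in $u$. For real $v$ and $|u|\le\ell$,

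$$|\pi(u+iv,\omega,y)|\le\Big(\int_0^1|1+(u+iv)\zeta'|\Big)^{2m}\le e^{C_1mv^2}.\tag{S3}$$

We used $|s+it|\le s+t^2/(2s)$ for $s>0$, and $\int\zeta'=0$.

*Step 2: the density of $Y_T$.* We have $a(S_uv)=a(v-u)$, and $S_uv=v-u$ wherever this is nonzero. Therefore $Y_T$ is distributed as $Y+D(Y)$, where $Y\sim f_u$ and

$$
\begin{gathered}
D=\kappa\lambda^{-r}\big[w_1a(F_u-u)\cos\vartheta_1+w_2a(F_u)\cos\vartheta_2\big],\\
\vartheta_1=\lambda(F_u-u)+\omega_1,\qquad\vartheta_2=\lambda F_u+\omega_2.
\end{gathered}
$$

Note that $|D^{(k)}|\le C_k\lambda^{k-r}$.

For $s\in[0,1]$, let $f^s$ be the density of $Y+sD(Y)$ and let $D_s=D\circ(\mathrm{id}+sD)^{-1}$. Differentiating $Eg(Y+sD(Y))$ for test functions $g$ gives

$$\partial_s^kf^s=(-\partial_y)^k(f^sD_s^k).$$

The chain rule gives $|\partial_y^kf^s|\le C_k\lambda^k$ and $|\partial_y^kD_s|\le C_k\lambda^{k-r}$. By Taylor's theorem in $s$,

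$$f^1=\sum_{k=0}^4\frac{(-\partial_y)^k(f_uD^k)}{k!}+O(\lambda^{5-5r}).\tag{S4}$$

The remainder is supported in a fixed compact set. It is $O(\lambda^{-2r-1})$ because $r\ge2$.

Expanding the cosines, write the sum in (S4) as

$$\sum_{|j_1|+|j_2|\le4}c_j(u,y)\,e^{i(j_1\vartheta_1+j_2\vartheta_2)},$$

where $c_j$ does not depend on $\omega$. Each $y$-derivative in (S4) costs at most a factor $C\lambda$ and is paired with a factor $\lambda^{-r}$. The $c_j$ contain no oscillating factor, so

$$|\partial_u^kc_j(u,y)|\le C_kW^{-k}f_0(y).\tag{S5}$$

For $j\neq0$, $c_j$ vanishes unless $F_0(y)$ is within $O(\ell)$ of the support of $a$.

Only $k=2$ and $k=4$ contribute to $j=(1,-1)$. Since $\vartheta_1-\vartheta_2$ does not depend on $y$,

$$c_{(1,-1)}=\tfrac14\kappa^2w_1w_2\lambda^{-2r}V_u''+O(\lambda^{-4r}W^{-4}).\tag{S6}$$

The error is supported on a set of length $O(W)$. Its integral is $O(\lambda^{-4r}W^{-3})=O(\lambda^{-2r-1})$.

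*Step 3: isolating the relative phase.* Consider

$$\mathcal J=\int p(u)\,E_\omega\Big[e^{-i(\omega_1-\omega_2-\lambda u)}\int\pi f^1\,dy\Big]du.$$

The inner integral is the coverage under $P_{u,\omega}$. Its weight has modulus one and mean zero, so $|\mathcal J|\le\varepsilon$. By Step 2,

$$\mathcal J=\sum_j\iint p(u)\,c_j(u,y)\,\Pi_j(u,y)\,e^{i\lambda\Theta_j(u,y)}\,du\,dy+O(\lambda^{-2r-1}),$$

where

$$\Theta_j=(1-j_1)u+(j_1+j_2)F_u(y),\qquad\Pi_j=E_\omega\big[e^{i((j_1-1)\omega_1+(j_2+1)\omega_2)}\pi\big].$$

Each $\Pi_j$ is a polynomial in $u$ satisfying (S3). By (S1), for every $y$ that contributes to term $j$,

$$\partial_u\Theta_j(0,y)=\xi_j:=1-j_1+(j_1+j_2)\nu.$$

Since $\nu$ is irrational, $\xi_j=0$ only for $j=(1,-1)$.

For any other $j$, put $g(u)=p(u)\,c_j(u,y)\,e^{i\lambda(\Theta_j-\xi_ju)}/f_0(y)$. The first $u$-derivative of $\lambda(\Theta_j-\xi_ju)$ is $O(\lambda\ell)$, and its higher derivatives are $O(\lambda)$. Since $\lambda\ell^2\le1$ and $W\ge\ell$, (S5) gives $\|g^{(k)}\|_1\le C_k\ell^{-k}$. By Lemma 2, the $u$-integral in term $j$ is at most $C\lambda^{-2r-1}f_0(y)$. The whole term is therefore $O(\lambda^{-2r-1})$.

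For $j=(1,-1)$ we have $\Theta_j=0$ and $\Pi_j=E_\omega\pi$. Inserting (S6) proves (S2). ∎

**Lemma 2 (Oscillatory integral).** Fix $\xi\neq0$. Let $g\in C_c^\infty(-\ell,\ell)$ satisfy $\|g^{(k)}\|_1\le C_k\ell^{-k}$ for all $k\ge0$. Let $\Pi$ be a polynomial with $|\Pi(u+iv)|\le e^{C_1mv^2}$ for $|u|\le\ell$. If $\lambda$ is large and $\lambda^2\ge4(2r+1)C_1\xi^{-2}m\log\lambda$, then

$$\Big|\int g(u)\Pi(u)e^{i\xi\lambda u}\,du\Big|\le C\lambda^{-2r-1}.$$

*Proof.* We use the standard almost analytic extension of $g$. By reflection, assume $\xi>0$. Put $\Omega(z)=\Pi(z)e^{i\xi\lambda z}$ and $v_*=2(2r+1)\log\lambda/(\xi\lambda)$. For $0\le v\le v_*$, the hypothesis gives $|\Omega(u+iv)|\le e^{-\xi\lambda v/2}$. Define

$$\mathcal K(v)=\int\sum_{k=0}^Mg^{(k)}(u)\frac{(iv)^k}{k!}\,\Omega(u+iv)\,du.$$

Since $\partial_v\Omega=i\partial_u\Omega$, integration by parts gives

$$\mathcal K'(v)=-i\frac{(iv)^M}{M!}\int g^{(M+1)}(u)\,\Omega(u+iv)\,du.$$

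Now $v_*/\ell=O(\lambda^{-\eta}\log\lambda)$. Hence $|\mathcal K(v_*)|\le C\lambda^{-2r-1}$ and $|\mathcal K(0)-\mathcal K(v_*)|\le C(v_*/\ell)^{M+1}$. A large fixed $M$ completes the proof. ∎

### A.2 Proof of the upper bounds

We first construct estimates of the quantile curve whose pointwise bias is $b$, but whose bias in the direction relevant to coverage is $b^2/\rho$. We then convert these estimates into a prediction bound.

Let $N=m$ for Theorem 1 and $N=T_0$ for Theorem 2. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$, uniformly over the class. In this subsection $\rho$ is small and at least a fixed multiple of $N^{-1/2+\eta}$.

Write $Q$ and $F$ for $Q(\cdot|X_T)$ and $F(\cdot|X_T)$. By A.1, every conditional quantile function has $r$ bounded derivatives on $\mathcal T$, and its slope there lies in $[1/\bar f,1/\underline f]$. Fix a compact interval $I$ in the interior of $\mathcal T$, with $\tau$ in its interior. Let $Z$ have a fixed smooth density supported on $[-1,1]$, and put

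$$G_q(y)=P(q+\rho Z\ge y).$$

Then $|G_q^{(k)}|\le C_k\rho^{-k}$. If $|q-Q(\tau)|\le4\rho$, the function $G_q'\circ Q$ is supported in $[\tau-R,\tau+R]$, where $R=6\bar f\rho$.

A random function $\widehat Q$ on $I$, with bias $e=Q-E\widehat Q$, is a *$(\gamma,b)$-curve* if:

(i) $\sup_{u\in I}\|\widehat Q(u)-Q(u)\|_{L_k}\le C_k\gamma$ for every $k$;

(ii) $\sup_I|e|\le Cb$;

(iii) $\big|\int_IG_q'(Q(u))\,e(u)\,du\big|\le Cb^2/\rho$ whenever $|q-Q(\tau)|\le4\rho$.

**Proof of Theorem 1(b) and of the upper bound in Theorem 2.** Lemmas 4 and 5 below supply any fixed number of independent curves. They have $b^2\asymp(m\log m)^{-r}$ and $b^2=T_0^{-r+\eta}$, respectively. Lemma 3 converts them into a bound $\widehat q$ with coverage error $O(b^2/\rho)$ and disagreement $O(\rho)$.

For $A=[\tau',\tau]$, apply the construction at both endpoints. The two bounds are correctly ordered outside a negligible event, so the errors add. Finally, replace $\rho$ by a small constant multiple of itself to obtain $d(\phi)\le\rho$. ∎

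**Lemma 3 (From curves to coverage).** Suppose $N^{-r}\le b\le\gamma\le N^{-\eta/2}\rho$. From a fixed number of independent $(\gamma,b)$-curves, this number depending only on $r$ and $\eta$, one can compute a randomized $\widehat q$ such that

$$|EF(\widehat q)-\tau|\le Cb^2/\rho.$$

Moreover, $|\widehat q-Q(\tau)|\le5\rho$ outside a negligible event.

*Proof.* Let $J=\lceil8r/\eta\rceil$, and let $\tilde q$ be the value of one curve at $\tau$. By (i), $|\tilde q-Q(\tau)|\le\rho$ outside a negligible event. Condition on such a value. Put

$$q_\pm=\tilde q\pm3\rho,\qquad\Psi_\pm=E_ZF(q_\pm+\rho Z).$$

Both $\Psi_+-\tau$ and $\tau-\Psi_-$ lie in $[\underline f\rho,5\bar f\rho]$.

*Step 1: estimating $\Psi_\pm$.* Drop the sign and write $G=G_{q_\pm}$. Then

$$\Psi=\tau-R+\int_{\tau-R}^{\tau+R}G(Q(u))\,du.$$

From fresh curves $\widehat Q_0,\dots,\widehat Q_J$, define

$$\widehat\Psi=\tau-R+\int_{\tau-R}^{\tau+R}\sum_{k=0}^J\frac{G^{(k)}(\widehat Q_0)}{k!}\binom Jk^{-1}\sum_{\substack{S\subset\{1,\dots,J\}\\|S|=k}}\ \prod_{l\in S}(\widehat Q_l-\widehat Q_0)\,du.$$

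By (i) and Hölder's inequality, $\|\widehat\Psi-\Psi\|_{L_k}\le C_k\gamma$.

Let $\Delta=Q-\widehat Q_0$, and let $\bar e$ be the average bias of $\widehat Q_1,\dots,\widehat Q_J$. Given $\widehat Q_0$, the average over $S$ has mean

$$\Delta^k-k\Delta^{k-1}\bar e+O\big(b^2(|\Delta|+b)^{k-2}\big),$$

with no remainder for $k\le1$. Apply Taylor's theorem to $G$ and to $G'$. The integrand then has expectation

$$G(Q)-G'(Q)\,\bar e+O\big(b^2/\rho^2+(\gamma/\rho)^J\big).$$

Since $(\gamma/\rho)^J\le b^2$, integration and (iii) give

$$|E\widehat\Psi-\Psi|\le Cb^2/\rho.\tag{S7}$$

*Step 2: mixing the two candidates.* Let $\Lambda=\Psi_+-\Psi_-\asymp\rho$ and $\varpi=(\tau-\Psi_-)/\Lambda\in[c,1-c]$. Choosing $q_+$ with probability $\varpi$, and $q_-$ otherwise, and then adding $\rho Z$ would give exact coverage.

Use Step 1 on disjoint sets of curves to obtain estimates $\tilde\Lambda,\widehat\Lambda_1,\dots,\widehat\Lambda_J$ of $\Lambda$ and an estimate $\widehat\Psi_-$. Outside a negligible event, $s=1-\Lambda/\tilde\Lambda$ satisfies $|s|\le N^{-\eta/4}$. Condition on such a $\tilde\Lambda$, and put

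$$\widehat\varpi=\frac{\tau-\widehat\Psi_-}{\tilde\Lambda}\sum_{k=0}^J\prod_{l=1}^k\Big(1-\frac{\widehat\Lambda_l}{\tilde\Lambda}\Big).$$

By independence and (S7),

$$E\widehat\varpi=\varpi(1-s^{J+1})+O(b^2/\rho^2)=\varpi+O(b^2/\rho^2).$$

Also $\|\widehat\varpi-\varpi\|_{L_k}\le C_kN^{-\eta/4}$ for every $k$. Clipping $\widehat\varpi$ to $[0,1]$ therefore changes its mean negligibly.

Let $\widehat q=q_++\rho Z$ with the clipped probability, and $\widehat q=q_-+\rho Z$ otherwise. Up to negligible terms, the conditional mean of $F(\widehat q)$ is $\Psi_-+\Lambda E\widehat\varpi=\tau+O(b^2/\rho)$. The bound $|\widehat q-Q(\tau)|\le5\rho$ holds by construction. ∎

**Lemma 4 (Saturated designs).** Under the conditions of Theorem 1(b), and up to a coupling that fails with negligible probability, one can compute any fixed number $L$ of independent $(\gamma,b)$-curves with $\gamma=m^{-1/2+\eta/4}$ and $b\asymp(m\log m)^{-r/2}$.

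*Proof.* By A.2, the quantiles on $\mathcal T$ are uniformly bounded. Clip the outcomes at a larger constant. Let $Q_i^c$ be the quantile function of the clipped outcomes at $z_i$, extended by zero outside $(0,1)$. By (1), $Q^c=\sum_iw_iQ_i^c$ is bounded by $C\sqrt n$, and it equals $Q$ on $\mathcal T$.

For each curve, use a Poisson number of fresh observations from each group, with mean $\mu=m/(2L)$. The probability that some group runs out is negligible. We may therefore represent the order statistics in group $i$, followed by zeros, as $Q_i^c(\Gamma_{i,j}/\mu)$ for $j\ge1$. Here $(\Gamma_{i,j})_j$ are the arrival times of independent unit Poisson processes.

Let $\chi$ be smooth and even, supported on $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. Define $h$ by $\mu h^2=32/(\eta\log m)$, and put $b=h^r$. With $\mathrm i=\sqrt{-1}$, let

$$K_h(v)=\frac1{2\pi}\int\chi(h\xi)e^{\mathrm i\xi v}d\xi,\qquad k_j(u)=\frac1{2\pi}\int\chi(h\xi)e^{-\mathrm i\xi u}\Big(1+\frac{\mathrm i\xi}\mu\Big)^jd\xi.$$

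Both functions are real. The kernel $K_h$ decays rapidly, has integral one, and all its higher moments vanish. The curve is

$$\widehat Q(u)=\sum_iw_i\,\frac1\mu\sum_{0\le j\le2\mu}k_j(u)\,Q_i^c(\Gamma_{i,j+1}/\mu).$$

*Property (ii).* Let $M_v$ be Poisson with mean $\mu v$. Then $E(1+\mathrm i\xi/\mu)^{M_v}=e^{\mathrm i\xi v}$, so $Ek_{M_v}(u)=K_h(v-u)$. For $v\le1$ we also have $Ek_{M_v}(u)^2\le Ch^{-2}e^{1/(\mu h^2)}$, which is polynomial in $m$. By Cauchy–Schwarz, the event $M_v>2\mu$ contributes negligibly.

Since $\Gamma_{i,j+1}/\mu$ has density $v\mapsto\mu P(M_v=j)$, the bias equals

$$e^c=Q^c-K_h*Q^c$$

up to a negligible term. Taylor's theorem and the vanishing moments give $|e^c|\le Ch^r$ on $I$.

*Property (i).* For $j\le2\mu$ and complex $|\xi|\le2/h$,

$$\big|(1+\mathrm i\xi/\mu)^je^{-\mathrm i\xi j/\mu}\big|\le e^{j|\xi|^2/\mu^2}\le m^{\eta/4}.$$

Cauchy's estimates and repeated integration by parts give, for every $k$,

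$$|k_j(u)|\le C_k\,m^{\eta/4}h^{-1}\big(1+|j/\mu-u|/h\big)^{-k}.$$

Thus $\mu^{-1}\sum_j|k_j(u)|\le Cm^{\eta/4}$. Indices with $j/\mu$ outside a small fixed neighbourhood of $I$ contribute negligibly. For the other indices, $Q_i^c$ is bounded and is Lipschitz near $j/\mu$, so

$$\|Q_i^c(\Gamma_{i,j+1}/\mu)-Q_i^c(j/\mu)\|_{L_k}\le C_km^{-1/2}.$$

The centred contribution of each group therefore has $L_k$ norm at most $C_k|w_i|\gamma$. The groups are independent and $\|w\|_2\le C$. The Marcinkiewicz–Zygmund inequality and (ii) now give (i).

*Property (iii).* Let $\psi=G_q'\circ Q$, extended by zero. Since $\chi(2h\xi)(1-\chi(h\xi))=0$, we have $K_{2h}*e^c=0$. Hence

$$\int\psi\,e^c=\int(\psi-K_{2h}*\psi)\,e^c.$$

The region $|u-\tau|>2R$ contributes negligibly. For $|u-\tau|\le2R$, let $P_u$ be the Taylor polynomial of $Q$ at $u$ of degree $r-1$. For $v$ in a fixed neighbourhood of zero,

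$$\psi(u+v)=G_q'(P_u(v))+O(\rho^{-2}|v|^r).$$

The first term has $k$-th derivative $O(\rho^{-1-k})$. Taking $k$ large,

$$|\psi-K_{2h}*\psi|(u)\le C\rho^{-2}h^r+C_k\rho^{-1}(h/\rho)^k\le C\rho^{-2}h^r.$$

Multiplying by $|e^c|\le Ch^r$ and integrating over an interval of length $4R$ gives (iii). ∎

**Lemma 5 (General designs).** Assume A.1, A.2 and A.4, and put

$$\epsilon=\frac{\eta}{6r},\qquad\gamma=N^{-1/2+\epsilon},\qquad h=N^{-1/2+2\epsilon},\qquad H=N^{-1/2+3\epsilon}.$$

Up to a coupling and an exceptional event of negligible probability, one can compute any fixed number of functions with the following property. Conditionally on the selected dates, their controls, $X_T$ and a pilot sample, they are independent $(\gamma,H^r)$-curves, and they are independent of $Y_T\sim F$.

*Proof.*

*Step 1: independent folds.* Divide the pre-intervention dates into blocks of length $L=\lceil\log^2N\rceil$, and toss a fair coin for each complete block. Keep one uniformly chosen date from each block that shows heads and is followed by a block showing tails.

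The kept dates and the date $T$ are more than $L$ apart. By the definition of $\beta_L$ and induction, their joint law is within $O(T\beta_L)$ of the product of its marginals in total variation. This is negligible, so we treat these observations as independent.

Assign the kept dates at random to a fixed number of folds. All dates except at most the last $2L$ have the same probability of entering a given fold. By the bounded differences inequality, outside a negligible event every fold has at least $cN/L$ dates and a Gram matrix $\widehat\Sigma$ with smallest eigenvalue at least $\varphi^2/2$.

Condition on the folds, on their controls $x_t$ and on $X_T$. For scalars $s_t$ indexed by a fold, write

$$\mathcal A[s_t]=\widehat\Sigma^{-1}\operatorname{avg}_t(x_ts_t).$$

Then $\mathcal A[x_t'v]=v$ and $|\mathcal A[s_t]|\le C\max_t|s_t|$. In particular, with $Q_t=Q(\cdot|x_t)$, the function $\theta=\mathcal A[Q_t]$ has $r$ bounded derivatives on $\mathcal T$.

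*Step 2: a smooth pilot.* Let $\check\theta(u)$ be ordinary quantile regression on one fold. Half-spaces form a VC class. Outside a negligible event, the subgradient $\operatorname{avg}_t x_t(\mathbf 1\{Y_t<x_t'\vartheta\}-u)$ is therefore within $o(\gamma)$ of its mean, uniformly in $(\vartheta,u)$. At $\vartheta=\theta(u)+v$ with $|v|=\gamma$, the inner product of this mean with $v$ is at least $c\gamma^2$. Convexity gives $\sup_{\mathcal T}|\check\theta-\theta|\le\gamma$. Condition on such a pilot.

Let $J=\lceil r/\epsilon\rceil$, so that

$$(\gamma/h)^J=(h/H)^J\le H^{2r}.\tag{S8}$$

Fix compact intervals $\mathcal T\supset I_0\supset\dots\supset I_{2J}=I$, each in the interior of the preceding one. In this proof, $K\in C_c^\infty(-1,1)$ is an even kernel with integral one and vanishing moments of orders $1,\dots,J$, and $K_h=h^{-1}K(\cdot/h)$. On $I_0$, put

$$\tilde\theta=K_H*\check\theta,\qquad\theta^\circ=K_H*\theta,\qquad\delta=\theta-\tilde\theta,\qquad\delta^\circ=\theta^\circ-\tilde\theta.$$

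Then, for all $k\ge0$,

$$|\delta-\delta^\circ|\le CH^r,\qquad|(\delta^\circ)^{(k)}|\le C_k\gamma H^{-k},\qquad|\delta|\le C\gamma.\tag{S9}$$

The functions $\tilde Q_t=x_t'\tilde\theta$ satisfy $\tilde Q_t'\asymp1$ and $|\tilde Q_t^{(k+1)}|\le C_kH^{-k}$.

*Step 3: an expansion of the score.* For $u\in I_1$, let $K_{h,u}=K_h(\cdot-u)$. On a fresh fold, compute

$$\widehat s(u)=\mathcal A\Big[\int K_{h,u}(v)\,\tilde Q_t'(v)\big(v-\mathbf 1\{Y_t\le\tilde Q_t(v)\}\big)dv\Big].$$

The summands are bounded and independent, with means $O(\gamma)$. Hence $\|\widehat s(u)\|_{L_k}\le C_k\gamma$.

Let $g_t$ be an antiderivative of $K_{h,u}\circ\tilde Q_t^{-1}$, the latter extended by zero. A change of variables and an integration by parts show that the $t$-th integral has mean

$$\int_{I_0}\big[g_t(Q_t(v))-g_t(\tilde Q_t(v))\big]dv.$$

Define the operator $\mathcal L_t\psi=\psi'/\tilde Q_t'$. Then $g_t^{(k)}\circ\tilde Q_t=\mathcal L_t^{k-1}K_{h,u}=O(h^{-k})$. The last integrand is supported on a set of length $O(h)$. Taylor's theorem and (S8) give

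$$E\widehat s(u)=K_h*\delta(u)+\sum_{k=2}^J\frac1{k!}\,\mathcal A\Big[\int(\mathcal L_t^{k-1}K_{h,u})\,(x_t'\delta)^k\Big]+O(H^{2r}).\tag{S10}$$

*Step 4: removing the nonlinear terms.* The level-0 estimator of $\delta$ is zero on $I_0$. A level-$(i+1)$ estimator is defined on $I_{i+1}$. It uses a fresh fold and $J$ level-$i$ estimators $\widehat\delta_1,\dots,\widehat\delta_J$ built from disjoint sets of folds:

$$\widehat\delta(u)=\widehat s(u)-\sum_{k=2}^J\frac1{k!}\,\mathcal A\Big[\int(\mathcal L_t^{k-1}K_{h,u})\prod_{l=1}^kx_t'\widehat\delta_l\Big].$$

We stop at level $2J$, so the number of folds is fixed. Since $\|\mathcal L_t^{k-1}K_{h,u}\|_1\le Ch^{1-k}$, induction shows that every $L_k$ norm of $\widehat\delta(u)$ is $O(\gamma)$ at every level.

Write $e=\delta-E\widehat\delta$ and $e_l=\delta-E\widehat\delta_l$. By (S10) and independence,

$$e(u)=(\delta-K_h*\delta)(u)-\sum_{k=2}^J\frac1{k!}\,\mathcal A\Big[\int(\mathcal L_t^{k-1}K_{h,u})\,U_{t,k}\Big]+O(H^{2r}),\tag{S11}$$

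where $U_{t,k}=(x_t'\delta)^k-\prod_{l\le k}x_t'(\delta-e_l)$.

Let $\mathsf s_i$ be the largest supremum norm of a level-$i$ bias, so that $\mathsf s_i\le C\gamma$. By (S8) and (S9), $|\delta-K_h*\delta|\le CH^r$. Also $|U_{t,k}|\le C\gamma^{k-1}\mathsf s_i$. Therefore

$$\mathsf s_{i+1}\le C\big(H^r+(\gamma/h)\,\mathsf s_i\big),$$

and $\mathsf s_i\le CH^r$ for all $i\ge J$.

*Step 5: the bias against smooth functions.* For smooth compactly supported $\psi$, put

$$[\psi]_M=\sum_{j=1}^MH^{j-1}\|\psi^{(j)}\|_1.$$

For $i\ge J$, let $M_i=1+(i-J)J$. Let $\mathsf w_i$ be the supremum of $|\int\psi e|$ over all level-$i$ biases $e$ and all smooth $\psi$ supported in $I_i$ with $[\psi]_{M_i}\le1$. Since $\|\psi\|_1\le\|\psi'\|_1$, we have $\mathsf w_J\le C$.

Integrate (S11) against such a $\psi$ at level $i+1$, and write $\psi_h=K_h*\psi$. The first term contributes

$$\Big|\int(\psi-\psi_h)\,\delta\Big|\le Ch^J\|\psi^{(J)}\|_1\le CH^{2r}.$$

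The terms in the sum become $\int(\mathcal L_t^{k-1}\psi_h)\,U_{t,k}$. By Leibniz's rule and the bounds on $\tilde Q_t$,

$$\big\|(\mathcal L_t^{k-1}\psi_h)^{(j)}\big\|_1\le CH^{2-k-j},\qquad0\le j\le M_i.\tag{S12}$$

By (S9) and $\mathsf s_i\le CH^r$,

$$U_{t,k}=(x_t'\delta^\circ)^{k-1}\sum_{l\le k}x_t'e_l+O(\gamma^{k-2}H^{2r}).$$

By (S12) with $j=0$, the remainder contributes $O(H^{2r})$. The leading part tests each $e_l$ against

$$\psi^*=(\mathcal L_t^{k-1}\psi_h)\,(x_t'\delta^\circ)^{k-1}.$$

This function is smooth and supported in $I_i$. By (S9) and (S12), $[\psi^*]_{M_i}\le C(\gamma/H)^{k-1}$. We conclude that

$$\mathsf w_{i+1}\le C\big(H^{2r}+(\gamma/H)\,\mathsf w_i\big),$$

and so $\mathsf w_{2J}\le CH^{2r}$.

*Step 6: the curve.* Put $\widehat Q=X_T'(\tilde\theta+\widehat\delta)$, with $\widehat\delta$ of level $2J$. Its bias is $X_T'e$, and Step 4 gives (i) and (ii).

For (iii), let $Q^\circ=X_T'\theta^\circ$ and $\psi=G_q'\circ Q^\circ$. Both $\psi$ and $G_q'\circ Q$ are supported in an interval of length $O(\rho)$ around $\tau$. They differ by at most $C\rho^{-2}H^r$. Replacing one by the other therefore changes the integral in (iii) by $O(H^{2r}/\rho)$.

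Finally, $|(Q^\circ)^{(j)}|\le C_jH^{1-j}$ for $j\ge1$, and $H\le\rho$. Hence $\|\psi^{(j)}\|_1\le C_j\rho^{-1}H^{1-j}$, so $[\psi]_{M_{2J}}\le C/\rho$. Step 5 gives $|\int\psi\,X_T'e|\le CH^{2r}/\rho$, which proves (iii). Curves built from disjoint sets of folds are conditionally independent. ∎
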